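# ON THE NUMBER OF FORMULAS NEEDED TO SYMMETRIZE A MATRIX

Claude

*Autonomous unpublished manuscript*

Every square matrix $A$ has a nonsingular symmetrizer, that is, an invertible symmetric $X$ for which $XA$ is symmetric. The least number of continuous formulas that together supply one for every nonderogatory matrix of order $n\ge2$ is shown to be $\lfloor n^2/4\rfloor+1$ over the real field and $n(n+1)/2$ over the complex field. Both numbers are attained by polynomial formulas. The corresponding numbers for matrices with distinct eigenvalues are also determined.

## 1. Introduction

A symmetrizer of an $n\times n$ matrix $A$ is a solution of $XA=A^tX$, $X=X^t$. A nonsingular one always exists$^{1,2}$. Sen and Venkaiah$^{3}$ compute a symmetrizer by prescribing $n$ of its elements and solving a square linear system for the others. They observe that a good prescription is hard to recognize in advance. For Hessenberg matrices with nonzero codiagonal, however, one fixed prescription, due to Datta, always works. This raises the question of how many prescriptions, or formulas of any kind, must be kept in hand so that one of them is sure to work.

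*Formulas for a symmetrizer*—Let $F=\mathbb R$ or $\mathbb C$, and let $n\ge2$. A *formula* on an arbitrary set $E\subset F^{n\times n}$ is a continuous map $X:E\to F^{n\times n}$ such that $X(A)$ is a symmetrizer of $A$. It *succeeds* at $A$ if $X(A)$ is nonsingular. It is a *polynomial formula* if $E=F^{n\times n}$ and the elements of $X(A)$ are polynomials over $F$ in those of $A$.

*Restriction to nonderogatory matrices*—A matrix $A$ is derogatory if it has two independent eigenvectors $v,v'\in\mathbb C^n$ for one eigenvalue. No formula defined on a neighbourhood of such an $A$ succeeds at $A$. To see this, multiply the symmetrizer equation for $A+\delta H$ by $v'^{\,t}$ on the left and by $v$ on the right, divide by $\delta$, and let $\delta\to0$. This gives
$$v'^{\,t}X(A)Hv=(Hv')^tX(A)v,$$
which by linearity holds for all complex $H$. Taking $Hv'=0$ and $Hv$ arbitrary, we obtain $X(A)v'=0$. The nonderogatory matrices are therefore the natural domain of the question.

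TABLE I

*The least number $N$ of formulas*

| Field | Nonderogatory matrices | Matrices with distinct eigenvalues |
|---|---|---|
| $\mathbb R$ | $\lfloor n^2/4\rfloor+1$ | $\lfloor (n-1)^2/4\rfloor+1$ |
| $\mathbb C$ | $n(n+1)/2$ | $n(n-1)/2+1$ |

**Theorem**—*Let $n\ge2$, let $\mathcal C$ be one of the four classes of $n\times n$ matrices in Table I, and let $N$ be the corresponding entry.*

(a) *There are $N$ polynomial formulas such that at every $A\in\mathcal C$ at least one of them succeeds.*

(b) *Given fewer than $N$ formulas, on arbitrary sets, there is an $A\in\mathcal C$ at which each of them is undefined or singular.*

Part (a) is proved in Sec. 2 and part (b) in Sec. 4.

*Earlier work*—Dopico and Uhlig$^{4}$ develop and compare numerical methods for computing symmetrizers. In the neighbouring theory of linear systems, Hazewinkel$^{5}$ showed that a single continuous canonical form usually does not exist. We know of no earlier determination of the numbers in Table I. The counting of continuous local solutions by cohomology is due to Schwarz$^{6}$, and its application to algorithms to Smale$^{7}$. The main new ingredients here are a family of bidiagonal matrices that detects the cost of multiple eigenvalues, and a parity count that yields the optimal number of real polynomial formulas.

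## 2. Algorithm to Compute a Nonsingular Symmetrizer

The algorithm uses symmetric matrices $S_0(A),\dots,S_{N-1}(A)$, called *seeds*, whose elements are polynomials in those of $A$. These polynomials depend only on the class $\mathcal C$. Let $A\in\mathcal C$.

*Step* 1 : [Characteristic polynomial] Compute $\chi(z)=\det(zI-A)=\sum_k c_kz^k$.

*Step* 2 : [Candidates] For $j:=0$ to $N-1$ compute $X_j=B_A(S_j(A))$, where
$$B_A(S)=\sum_{a,b\ge0,\ a+b<n}c_{a+b+1}\,(A^t)^aSA^b.\qquad\ldots(1)$$

*Step* 3 : [Selection] Return the first nonsingular $X_j$.

*Remark* : The sum (1) comes from the Bezoutian $(\chi(x)-\chi(y))/(x-y)$. Sums of this type are familiar in the theory of the Sylvester equation$^{8}$.

*Proof of the algorithm*—We first decide when a seed works, and then construct the seeds.

*Lemma* 1—If $S$ is symmetric, then $B_A(S)$ is a symmetrizer of $A$. If $A$ is also nonderogatory, then

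(i) $B_A(S)$ is nonsingular if and only if $v^tSv\ne0$ for every eigenvector $v\in\mathbb C^n$ of $A$;

(ii) every symmetrizer of $A$ over $F$ equals $B_A(S)$ for some symmetric $S$ over $F$.

PROOF : The matrix $B=B_A(S)$ is symmetric, and $A^tB-BA=\chi(A^t)S-S\chi(A)=0$.

Thus $\ker B$ is $A$-invariant, and $B$ is singular exactly when it annihilates an eigenvector. If $Av=\lambda v$, then (1) gives $Bv=\operatorname{adj}(\lambda I-A)^tSv$. Since $\lambda I-A$ has rank $n-1$, its adjugate is $vy^t$ with $y\ne0$. Hence $Bv=(v^tSv)\,y$, which proves (i).

Choose $u\in F^n$ with $u^tv\neq0$ on each of the finitely many eigenlines. Then $Y=B_A(uu^t)$ is nonsingular. For any symmetrizer $X$, the matrix $Y^{-1}X$ commutes with $A$, so it equals $p(A)$ for some $p\in F[z]$. Now $X=Yp(A)=p(A^t)Y$, and (ii) holds with $2S=uu^tp(A)+p(A^t)uu^t$. ∎

### 2.1. *Multiplicity vectors*

Let $A$ be any complex matrix of order $n$, and let $e_1,\dots,e_n$ be the standard basis. For $0\le i\le n$ put
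$$W_i=\{v\in\mathbb C^n: e_a^tA^bv=0\ \text{ for }1\le a\le i,\ 0\le b<n\},\qquad d_i=\dim W_i\le n-i.$$
Thus $W_i$ is the largest invariant subspace on which the first $i$ coordinates vanish. The differences $d_{i-1}-d_i$ are the Hermite indices of systems theory.

Let $q_i$ be the characteristic polynomial of $A$ on $W_i$, and $m_i(\lambda)$ the multiplicity of $\lambda$ as a root of $q_i$. To each eigenvalue $\lambda$ we attach the nonincreasing vector
$$m(\lambda)=(m_0(\lambda),\dots,m_{n-1}(\lambda))\in\mathbb Z^n.$$
The number of its nonzero entries is called the *pivot* of $\lambda$. If $A$ is nonderogatory, $m_i(\lambda)>0$ means that the eigenvector for $\lambda$ lies in $W_i$. The pivot is then the position of the first nonzero coordinate of that eigenvector.

Let $r$ be the number of distinct eigenvalues, and put
$$h(A)=d_0+\dots+d_{n-1}-r,\qquad 0\le h(A)\le n(n+1)/2-1.\qquad\ldots(2)$$

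### 2.2. *Seeds for complex matrices*

Call $\sigma=(d_0,\dots,d_n;r)$ the *signature* of $A$. The number (2) depends only on $\sigma$ and is also written $h(\sigma)$. For each signature that occurs, and any matrix $A$, let $V_\sigma(A)$ have the rows
$$e_i^tA^b\qquad(1\le i\le n,\ \ 0\le b<d_{i-1}-d_i)$$
in order of increasing $i$. Put
$$f_\sigma(A)=\det V_\sigma(A)\cdot\det\big(\operatorname{tr}A^{a+b}\big)_{0\le a,b<r}.$$

If $A$ has signature $\sigma$, the first $n-d_i$ rows of $V_\sigma(A)$ form a basis of the annihilator of $W_i$. This is because the quotient of two successive annihilators is cyclic, generated by $e_i^t$. By the Vandermonde factorization, the second determinant is nonzero when $A$ has exactly $r$ distinct eigenvalues and zero when it has fewer. Hence $f_\sigma(A)\ne0$ if $A$ has signature $\sigma$.

Conversely, $f_\sigma(A)\neq0$ implies $d_i(A)\le d_i$ for all $i$ and $r(A)\ge r$. Therefore
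$$\text{if }h(A)=h(\sigma),\text{ then }f_\sigma(A)\ne0\iff A\text{ has signature }\sigma.\qquad\ldots(3)$$

For $A$ of signature $\sigma$, let $\rho(z)=\prod(z-\lambda)$, the product being over the distinct eigenvalues. Define
$$u(A)=\sum_{i=1}^n b_i(A^t)e_i,\qquad b_i=\rho\,q_{i-1}'/q_{i-1}.$$
Each $b_i$ is a polynomial, and $b_i(\lambda)=\rho'(\lambda)m_{i-1}(\lambda)$. Suppose that $A$ is nonderogatory, $\lambda$ has pivot $p$, and $v$ is its eigenvector. Then $v_i=0$ for $i<p$ and $m_{i-1}(\lambda)=0$ for $i>p$. Hence
$$u(A)^tv=\rho'(\lambda)\,m_{p-1}(\lambda)\,v_p\ne0.\qquad\ldots(4)$$

On matrices of signature $\sigma$, the vector $u(A)$ is polynomial in the elements of $A$ and $1/f_\sigma(A)$. Indeed, $q_i$ is the characteristic polynomial of the trailing $d_i\times d_i$ block of $V_\sigma AV_\sigma^{-1}$. The coefficients of $\rho$ solve the nonsingular Hankel system $\operatorname{tr}(A^a\rho(A))=0$, $0\le a<r$. Finally, $b_i$ is obtained on dividing by a monic polynomial.

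There is thus a polynomial vector $u_\sigma$ which, on matrices of signature $\sigma$, equals $u$ times a power of $f_\sigma$. Set
$$u_j=\sum_{h(\sigma)=j}f_\sigma u_\sigma,\qquad S_j=u_ju_j^t.$$
(Summation over strata of equal height is a known device in the study of arithmetical rank$^{9}$.) If $A$ is nonderogatory and $h(A)=j$, then $u_j(A)$ is a nonzero multiple of $u(A)$ by (3). So $X_j$ is nonsingular by (4) and Lemma 1.

By (2), $n(n+1)/2$ seeds suffice. For distinct eigenvalues $r=n$, so that $h\le n(n-1)/2$. This proves part (a) over $\mathbb C$.

### 2.3. *A weight for real matrices*

A real eigenvector cannot defeat a positive definite seed, and the other eigenvectors occur in conjugate pairs. We now replace $h$ by a smaller weight that takes advantage of this.

Let $\varepsilon_0,\dots,\varepsilon_{n-1}$ be the unit vectors of $\mathbb Z^n$. Form the vector space over $\mathbb Z/2$ with one basis symbol $[x]$ for each nonzero $x\in(\mathbb Z/2)^n$. Put $[0]=0$, and read integer vectors inside brackets modulo 2. Call $[x]+[y]+[x+y]$ a *triangle*. For a list of $s+1$ vectors write
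$$\partial(x_0,\dots,x_s)=[x_0+\dots+x_s]+[x_0]+\dots+[x_s].$$
Taking partial sums shows that this is a sum of $s$ triangles.

For any complex matrix $A$ define
$$\Theta(A)=\sum_\lambda[m(\lambda)]+\sum_{i=0}^{n-1}d_i[\varepsilon_i],$$
where $\lambda$ runs over the distinct eigenvalues. Splitting each $m(\lambda)$ into unit vectors expresses $\Theta(A)$ as a sum of $h(A)$ triangles. Let $\nu(A)$ be the least number of triangles with sum $\Theta(A)$, and put
$$w(A)=\big\lfloor (h(A)-\nu(A))/2\big\rfloor\ge0.$$

*Lemma* 2—For every $A$, $w(A)\le\lfloor n^2/4\rfloor$.

PROOF : Let $k$ of the numbers $d_0,\dots,d_{n-1}$ be odd, and write $\Theta(A)$ as a sum of $\nu=\nu(A)$ triangles. We build a graph, allowing loops and multiple edges, with three kinds of vertices:

- one for each odd $d_i$, with a half-edge labelled $\varepsilon_i$;
- one for each distinct eigenvalue, with a half-edge labelled $m(\lambda)$ modulo 2;
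- one for each triangle, with half-edges labelled $x,y,x+y$.

Discard the half-edges labelled $0$. Every other label occurs an even number of times, so half-edges with equal labels can be paired into edges.

Let a connected component have $a,b,c$ vertices of the three kinds respectively. Counting its edges gives $2(a+b+c-1)\le a+b+3c$, that is, $a+b\le c+2$. The labels of all its half-edges add up to zero, as do those at each triangle vertex. Since the $\varepsilon_i$ are independent, $a>0$ forces $b\ge1$. In all cases, therefore, $a\le b+c$.

Summing over the components gives $k\le r+\nu$. Hence
$$h-\nu\le\sum_i d_i-k=2\sum_i\lfloor d_i/2\rfloor\le2\sum_{j=1}^n\lfloor j/2\rfloor=2\lfloor n^2/4\rfloor.\qquad∎$$

*Lemma* 3—Let $\Delta_\lambda$ be disjoint closed discs of equal positive radius centred at the distinct eigenvalues of $A$. For all $A'$ sufficiently near $A$,

(i) $w(A')\le w(A)$;

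(ii) the inequality is strict if $A,A'$ are real and some nonreal eigenvalue $\mu\in\Delta_\lambda$ of $A'$ has a pivot different from that of $\lambda$.

PROOF : Write $m'$ for the multiplicity vectors of $A'$. For $A'$ near $A$, the discs contain the spectrum of $A'$, each disc meets it, and the spectral projector $P_\lambda(A')$ of each disc is continuous. The sum $\sum_{\mu\in\Delta_\lambda}m_i'(\mu)$ is the dimension of $W_i(A')\cap\ker(I-P_\lambda(A'))$. This is the nullity of a continuous matrix function, so it is at most $m_i(\lambda)$.

Thus $m(\lambda)$ is the sum of a list $\mathcal L_\lambda$ made up of the vectors $m'(\mu)$, $\mu\in\Delta_\lambda$, and possibly some unit vectors. Let this list have $s_\lambda+1$ members. From the definitions,
$$h(A)-h(A')=\sum_\lambda s_\lambda,\qquad \Theta(A)=\Theta(A')+\sum_\lambda\partial\mathcal L_\lambda.$$
Hence $\nu(A)\le\nu(A')+\sum s_\lambda$, which gives (i). For (ii) it suffices to save two triangles in this estimate.

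Suppose that $\lambda$ is not real. The pivots differ, so $s_\lambda\ge1$. By conjugation the lists $\mathcal L_\lambda$ and $\mathcal L_{\bar\lambda}$ agree. Their contributions cancel, which saves $2s_\lambda$ triangles.

Suppose that $\lambda$ is real. Then $\mathcal L_\lambda$ contains the two equal members $m'(\mu)$ and $m'(\bar\mu)$. It has a further member, since otherwise $m(\lambda)=2m'(\mu)$ and the pivots would agree. Deleting the two equal members leaves $\partial\mathcal L_\lambda$ unchanged and saves two triangles. ∎

### 2.4. *Seeds for real matrices*

We use the following standard facts. Projections of complex constructible sets are constructible, and a constructible set closed in the ordinary topology is algebraic$^{10}$. Sets defined by first-order conditions over $\mathbb R$ are semialgebraic, and a semialgebraic function of one variable has at most polynomial growth at infinity$^{11}$.

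The number $m_i(\lambda)=\dim(W_i\cap\ker(A-\lambda I)^n)$ is the nullity of a matrix polynomial in $A$ and $\lambda$. The weight $w$ depends only on the collection of vectors $m(\lambda)$, so $\{w\ge j\}$ is constructible. By Lemma 3(i) it is algebraic. The derogatory matrices also form an algebraic set.

Fix $j$. Taking a sum of squares, we obtain a real polynomial $f$ that vanishes at a real $A$ exactly when $w(A)>j$ or $A$ is derogatory. The real nonderogatory matrices of weight $j$ then form the set
$$E_j=\{A\in\mathbb R^{n\times n}:w(A)\ge j,\ f(A)\neq0\}.$$

For $A\in E_j$, let $\eta(A)>0$ be the least value of $|v_p|^2$, where $v$ is a unit eigenvector for a nonreal eigenvalue and $p$ is its pivot. Put $\eta(A)=1$ if all eigenvalues are real.

The function $1/\eta$ is locally bounded on $E_j$. Otherwise there would be $A_k\to A$ in $E_j$, with nonreal eigenvalues $\mu_k$ and unit eigenvectors $v^{(k)}$ whose pivot coordinates tend to zero. Passing to a subsequence, $\mu_k\to\lambda$ and $v^{(k)}\to v$, a unit eigenvector of $A$. By Lemma 3(ii), $\mu_k$ eventually has the same pivot $p$ as $\lambda$. Then $v_p=0$, a contradiction.

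Put $R(A)=2+\operatorname{tr}(A^tA)+f(A)^{-2}$. For $y\ge2$ the set $\{A\in E_j:R(A)\le y\}$ is compact. The supremum of $1/\eta$ on it, taken as 1 if the set is empty, is a finite nondecreasing semialgebraic function of $y$. Hence there is a positive integer $\kappa$ with $R^{-\kappa}<\eta$ on $E_j$. Define
$$P=\big(1+(2+\operatorname{tr}A^tA)f^2\big)^\kappa,\qquad Q=f^{2\kappa},\qquad S_j=\operatorname{diag}(P^{n-1},P^{n-2}Q,\dots,Q^{n-1}).$$

Let $A\in E_j$ and $\delta=Q/P=R^{-\kappa}$. The seed $S_j$ is positive definite, so $v^tS_jv\ne0$ when the eigenvalue of $v$ is real. For a unit eigenvector of a nonreal eigenvalue with pivot $p$,
$$|v^tS_jv|=P^{n-1}\Big|\sum_{i\ge p}\delta^{i-1}v_i^2\Big|\ge P^{n-1}\delta^{p-1}\big(|v_p|^2-\delta\big)>0.$$
Thus $X_j$ is nonsingular on $E_j$. By Lemma 2, $\lfloor n^2/4\rfloor+1$ seeds suffice.

For distinct eigenvalues, replace the derogatory matrices by those with a multiple eigenvalue, and replace $w$ by
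$$w^*=\sum_{i=1}^{n-1}\lfloor d_i/2\rfloor\le\lfloor(n-1)^2/4\rfloor.$$
Lemma 3(i) holds for $w^*$ because $d_i(A')\le d_i(A)$. Lemma 3(ii) also holds when $A$ has distinct eigenvalues. In that case $\lambda$ is nonreal and $m_i'(\mu)<m_i(\lambda)$ for some $i\geq 1$, so conjugation gives $d_i(A')\le d_i(A)-2$. The rest of the construction is unchanged. This completes the proof of part (a). ∎

## 3. Example

*Order* 2—For $A=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ the seeds $I$, $e_1e_1^t$, $e_2e_2^t$ give
$$X_0=\begin{bmatrix}a-d&b+c\\b+c&d-a\end{bmatrix},\quad X_1=\begin{bmatrix}a-d&b\\b&0\end{bmatrix},\quad X_2=\begin{bmatrix}0&c\\c&d-a\end{bmatrix}.$$
The determinants are $-(a-d)^2-(b+c)^2$, $-b^2$ and $-c^2$. Over $\mathbb R$ the first two vanish together only at scalar matrices. Over $\mathbb C$ the third formula is needed, for instance when $a=\sqrt{-1}$, $c=1$, $b=d=0$.

*Order* 3—A real matrix of order 3 has at most one pair of nonreal eigenvalues. The seeds $I$, $\operatorname{diag}(2,1,1)$, $\operatorname{diag}(1,2,1)$ are positive definite, and their quadratic forms have no common nonzero complex root. They therefore serve all real nonderogatory matrices of this order. For the matrix treated by Sen and Venkaiah$^{3}$,
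$$A=\begin{bmatrix}5&1&0\\0&3&0\\1&-1&2\end{bmatrix},\qquad B_A(I)=\begin{bmatrix}7&2&-1\\2&0&4\\-1&4&3\end{bmatrix},\qquad \det B_A(I)=-140.$$

## 4. Lower Bound from Bidiagonal Matrices

We now prove part (b). We first pass from arbitrary sets to open ones, by an argument of a kind known for sectional category$^{12}$. Let $\mathcal N$ be the space of nonderogatory matrices over $F$.

*Lemma* 4—If a formula $X$ succeeds throughout $E\subset\mathcal N$, there is a continuous symmetric $S(A)$ on an open neighbourhood of $E$ in $\mathcal N$ such that $v^tS(A)v\ne0$ for every eigenvector $v$ of $A$.

PROOF : For $A\in E$ choose $S_A$ with $B_A(S_A)=X(A)$, by Lemma 1(ii). Choose an open neighbourhood $U_A$ of $A$ such that, in operator norm,
$$\|X(A')^{-1}B_{A'}(S_A)-I\|<1\qquad(A'\in U_A\cap E).$$
Combine the constant matrices $S_A$ by a partition of unity on $\bigcup U_A$ to obtain $S$. By convexity, the inequality holds on $E$ with $S(A')$ in place of $S_A$. Hence $B_{A'}(S(A'))$ is nonsingular on an open neighbourhood of $E$, and Lemma 1(i) applies. ∎

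*The test matrices*—Put $l=n-1$ over $\mathbb C$ and $l=\lfloor n/2\rfloor$ over $\mathbb R$. For $s\in[0,1]^l$ set
$$\mu_j=\sum_{k=j}^l(1-s_k)\quad(1\le j\le l),\qquad \mu_{l+1}=0.$$
The $\mu_j$ are nonincreasing, and $\mu_j=\mu_{j+1}$ exactly when $s_j=1$.

Over $\mathbb C$, let $A(s)$ be upper bidiagonal, with diagonal $\mu_1,\dots,\mu_n$ and codiagonal $s_1,\dots,s_l$. Put $\lambda_j=\mu_j$ for $j\le n$. Let $G=U(n)$, and let $T$ be its torus of matrices $\tau=\operatorname{diag}(z_1,\dots,z_n)$.

Over $\mathbb R$, put $a_j=\max(1,\mu_j)$ and
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad D_j=\begin{bmatrix}0&a_j\\-\mu_j^2/a_j&0\end{bmatrix}.$$
Let $A(s)$ be block upper bidiagonal, with diagonal blocks $D_1,\dots,D_l$ and codiagonal blocks $s_1J,\dots,s_{l-1}J$. If $n$ is odd, append the $1\times1$ diagonal block $0$, with the column $s_l(0,1)^t$ immediately above it. Put $\lambda_j=\sqrt{-1}\,\mu_j$ for $j\le l$. Let $G=SO(n)$. Let $T$ be its torus of block diagonal matrices $\tau$ with blocks $(\operatorname{Re}z_j)I+(\operatorname{Im}z_j)J$, $|z_j|=1$, followed by a 1 if $n$ is odd. Set $z_{l+1}=1$ for both parities.

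In both cases define
$$\alpha_j(\tau)=z_j/z_{j+1}\quad(1\le j\le l),\qquad T_s=\{\tau\in T:\alpha_j(\tau)=1\text{ whenever }s_j\ne0\}.$$

*Lemma* 5—The matrix $A(s)$ is nonderogatory, and $A(0)$ has distinct eigenvalues. Every $\tau\in T_s$ commutes with $A(s)$ and acts as multiplication by $z_j$ on the eigenline of $\lambda_j$.

PROOF : Regard the complex matrix as having $1\times1$ blocks. The diagonal blocks having a given eigenvalue $\lambda$ are consecutive. Let $x_k$ be the last nonzero block component of an eigenvector for $\lambda$. It is an eigenvector of block $k$.

Suppose that block $k-1$ also has the eigenvalue $\lambda$, so that $s_{k-1}=1$. Over $\mathbb C$, row $k-1$ of the eigenvector equation gives $x_k=0$. Over $\mathbb R$, multiply block row $k-1$ by the left eigenvector $(\lambda,a_{k-1})$ of $D_{k-1}$. If $k=l+1$, this again gives $x_k=0$. If $k\le l$, then $D_k=D_{k-1}$ and $x_k$ is a multiple of $(a_k,\lambda)^t$. We obtain
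$$0=(\lambda,a_k)\,J\,(a_k,\lambda)^t=-\mu_k^2-a_k^2,$$
which is impossible.

So $k$ is the first block having the eigenvalue $\lambda$. Projection onto that block maps the eigenspace injectively into a line, and $A(s)$ is nonderogatory. The assertion about $A(0)$ follows from $\mu_j=l+1-j$.

Let $\tau\in T_s$. Over $\mathbb C$ it plainly commutes with $A(s)$. Over $\mathbb R$, conjugation by $\tau$ fixes the codiagonal blocks, since rotations commute with $J$ and $z_j=z_{j+1}$ whenever $s_j\ne0$. If $z_j\neq1$, then $s_k=0$ for some $k\ge j$. In that case $\mu_j\ge1$ and $D_j=\mu_jJ$, so the diagonal blocks are fixed as well.

Thus $\tau$ acts on the eigenline of $\lambda_j$ by a scalar, which can be read from the component $x_k$ above. Here $\mu_k=\mu_j$, and so $z_k=z_j$. The scalar is clearly $z_j$ over $\mathbb C$, and also over $\mathbb R$ if $z_j=1$. In the remaining case $x_k$ is a multiple of $(1,\sqrt{-1})^t$, on which the rotation acts by $z_j$. ∎

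The eigenlines form line bundles over the cube $[0,1]^l$. These bundles are trivial, and a nowhere zero section on one face extends to a nowhere zero section on the cube. By downward induction on $j$, we may therefore choose continuous eigenvectors $v_j(s)$ for $\lambda_j$ such that
$$v_j(s)=v_{j+1}(s)\quad\text{when }s_j=1.\qquad\ldots(5)$$
For $F=\mathbb R$ and $j=l$, we require instead that $v_l(s)$ be real when $s_l=1$. This is possible because $\lambda_l=0$ on that face.

*The parameter space*—Let $\mathbb D$ be the closed unit disc. Define
$$M=(G\times\mathbb D^l)/\!\sim,\qquad (g\tau,\zeta_1,\dots,\zeta_l)\sim(g,\alpha_1(\tau)\zeta_1,\dots,\alpha_l(\tau)\zeta_l).$$
This is the polydisc bundle of a sum of $l$ complex line bundles over $G/T$. Its boundary $\partial M$ consists of the points with some $|\zeta_j|=1$.

The map $G\times[0,1]^l\to M$ is onto, and it identifies precisely the pairs $(g,s)$ and $(g\tau,s)$ with $\tau\in T_s$. By compactness it is a quotient map. Lemma 5 now shows that
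$$\Phi[g,s]=gA(s)g^{-1}$$
is a well-defined continuous map $M\to\mathcal N$.

Let $L_j$ be the line bundle over $G/T$ defined by $(g\tau,y)\sim(g,\alpha_j(\tau)^4y)$. We use the same letter for its pull-back to $M$, of which $\zeta_j^4$ is a section.

*Lemma* 6—Let $S$ be as in Lemma 4, and let $U\subset M$ be the inverse image of its domain under $\Phi$. For each $j\le l$, the bundle $L_j$ has a nowhere zero section $\psi_j$ on $U$ that equals $\zeta_j^4$ wherever $|\zeta_j|=1$.

PROOF : For $[g,s]\in U$ put
$$\phi_j(g,s)=\Big((gv_j(s))^t\,S(\Phi[g,s])\,gv_j(s)\Big)^2\neq0.$$
Over $\mathbb R$, put also $\phi_{l+1}=|\phi_l|$. By Lemma 5, $\phi_j(g\tau,s)=z_j^4\phi_j(g,s)$ for $\tau\in T_s$. The ratio $\phi_{j+1}/\phi_j$ is therefore multiplied by $\alpha_j(\tau)^{-4}$, and
$$\psi_j[g,s]=\big[g,\ \phi_{j+1}(g,s)/\phi_j(g,s)\big]$$
is a well-defined continuous section of $L_j$.

When $s_j=1$ the ratio is 1, by (5). In the case $F=\mathbb R$, $j=l$, it is 1 because $\phi_l$ is the square of a nonzero real number. ∎

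*Derivation of the bound*—The flag manifold $G/T$ is closed, connected and orientable. Its dimension is $2D$, where
$$D=n(n-1)/2\ \text{ over }\mathbb C,\qquad D=\lfloor(n-1)^2/4\rfloor\ \text{ over }\mathbb R.$$
In both cases the entries of Table I are $l+D+1$ and $D+1$.

By Borel's theorem$^{13}$, the ring $H^*(G/T;\mathbb Q)$ is generated by the first Chern classes of the line bundles defined by characters of $T$. Over $\mathbb R$ the $\alpha_j$ generate all characters. Over $\mathbb C$ they do so rationally together with the determinant, whose bundle is trivial. Hence there are indices $j_1,\dots,j_D$ such that
$$\gamma=c_1(L_{j_1})\cdots c_1(L_{j_D})\ne0\quad\text{in }H^{2D}(G/T;\mathbb Q).$$

Suppose that $l+D$ formulas suffice for $\mathcal N$, with repetitions if there are fewer. Apply Lemmas 4 and 6 to the sets on which they succeed. We obtain an open cover $U_1,\dots,U_{l+D}$ of $M$, with sections $\psi_j^{(a)}$ on $U_a$. Take a subordinate partition of unity $\omega_a$, and consider the bundle
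$$L_1\oplus\dots\oplus L_l\oplus L_{j_1}\oplus\dots\oplus L_{j_D}$$
over $M$. It has the two sections
$$\xi_0=(\zeta_1^4,\dots,\zeta_l^4,0,\dots,0),$$
$$\xi_1=\big(\omega_1\psi^{(1)}_1,\dots,\omega_l\psi^{(l)}_l,\ \omega_{l+1}\psi^{(l+1)}_{j_1},\dots,\omega_{l+D}\psi^{(l+D)}_{j_D}\big).$$
The section $\xi_1$ has no zero on $M$. At a point with $|\zeta_j|=1$, the $j$th component of $(1-y)\xi_0+y\xi_1$ is $(1-y+y\omega_j)\zeta_j^4$. This is nonzero for $0\le y<1$.

The two sections are thus homotopic through sections without zeros on $\partial M$. They consequently have the same relative Euler class in $H^{2l+2D}(M,\partial M;\mathbb Q)$, this class being the pull-back of the Thom class by the section.

For $\xi_1$ the class is zero. For $\xi_0$ it is $4^l\,\theta\cup\gamma$, where $\theta\in H^{2l}(M,\partial M;\mathbb Q)$ is the Thom class of $M\to G/T$. The factor $4^l$ is the degree of $\zeta\mapsto(\zeta_1^4,\dots,\zeta_l^4)$ on a fibre. By the Thom isomorphism$^{14}$, $\theta\cup\gamma\ne0$. This contradiction shows that at least $l+D+1$ formulas are needed.

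Finally, $\Phi$ maps the zero section $G/T\subset M$ to matrices with distinct eigenvalues. If $D\geq1$ and $D$ formulas sufficed for that class, the same construction would give a nowhere zero section of $L_{j_1}\oplus\dots\oplus L_{j_D}$ over $G/T$. This is impossible, since the Euler class of that bundle is $\gamma$. For $D=0$ there is nothing to prove. This completes the proof of part (b). ∎

## 5. Conclusions

A prescription of $n$ elements of $X$ in the method of Sen and Venkaiah defines a formula wherever the remaining square system is nonsingular. Any list of such formulas that serves all real nonderogatory matrices must therefore have at least $\lfloor n^2/4\rfloor+1$ members. This remains so if the prescribed values depend continuously on $A$.

The Theorem also gives the topological complexity of the problem in the sense of Smale$^{7}$. In a finite computation tree with arithmetic operations and two-way tests, each leaf computes a formula. Step 3 needs only $N-1$ tests, since the last candidate need not be tested. The least number of branching nodes in a tree that returns a nonsingular symmetrizer of every nonderogatory matrix is thus exactly $\lfloor n^2/4\rfloor$ over $\mathbb R$ and $n(n+1)/2-1$ over $\mathbb C$.

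The algorithm is optimal in the number of formulas only. We have not estimated the degrees of the seeds or the condition numbers of the symmetrizers. When derogatory matrices are admitted, the lower bounds remain valid for formulas on arbitrary sets, but the exact number is not determined here.
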